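# Adaptivity Profiles in Multi-Batch Reinforcement Learning: A Complete Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the cost of reinforcement learning can depend on the number of batches once the features are fixed. For a set $F$ of $d$-dimensional features, let $n_K(F)$ be the number of queries needed to evaluate a linearly realizable policy in $K$ batches, in the exact-feedback model of Johnson, Pike-Burke and Rebeschini. We prove that $n_{jK}(F)\le K(d+j-1)(9n_K(F))^{1/j}$ for all $F,j,K$ and every discount factor. So doubling the number of batches always takes a square root of the cost, up to a factor $O(Kd)$. We then prove that this and monotonicity are the only constraints: at every fixed discount factor, each sequence of exponents obeying them is attained by some features. The same classification holds for best-policy identification in finite MDPs. As an application, we determine how large an MDP must be to force a given amount of adaptivity. In particular, $d^{\Theta(\log d)}$ state-action pairs are necessary and sufficient to force $\Omega(\log d)$ batches.

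## 1 Introduction

A learner in reinforcement learning (RL) pays both for the data it collects and for the number of times it stops to examine that data. The multi-batch model counts these costs separately, as $n$ queries sent in $K$ batches.

**Worst-Case Features:** Suppose that the action-values of a discounted Markov Decision Process (MDP) are linear in $d$ known features. When the features fill the Euclidean ball, Zanette (2021) showed that one batch requires exponentially many queries. Johnson et al. (2024) showed that polynomially many queries then require $\Omega(\log\log d)$ batches, whereas $d$ fully adaptive queries suffice for policy evaluation. For the ball, therefore, the boundary of sample-efficiency is not between $K=1$ and $K=2$.

**Given Features:** A learner is handed one particular feature set, which need not resemble a ball. Each feature set $F$ has its own curve $K\mapsto n_K(F)$ of query costs. In principle this curve might stay flat for a long time, as it does for pointer chasing, or drop abruptly. This leads to our question:

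*Which trade-offs between batches and queries can a feature set have? In particular, for how long can additional batches be useless?*

**Contributions:** We answer this completely at the level of exponents. A sequence $(\alpha_K)$ occurs as $n_K=T^{\alpha_K+o(1)}$, for features of dimension $T^{o(1)}$, if and only if it is non-increasing and $\alpha_{jK}\le\alpha_K/j$ for all integers $j,K\ge1$. Up to factors polynomial in $d$, this has the following consequences.

- Passing from $K$ to $2K$ batches always takes at least a square root of the cost.
- Passing from $K$ to $2K-1$ batches can gain nothing.
- The boundary of sample-efficiency can lie between any two consecutive values of $K$.

We also show that MDPs with $N$ state-action pairs need only $O((d+K)N^{1/K})$ queries, whatever the horizon. One explicit feature set matches this for all $K$ simultaneously, up to a polynomial in $d$ and $K$. It also raises the $\Omega(\log\log d)$ lower bound to $\Omega(\log d)$.

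## 2 Preliminaries

An MDP has states $\mathcal S$, action sets $\mathcal A_s$, transitions $p(\cdot|s,a)$, deterministic rewards $r(s,a)\in[-1,1]$ and a known discount factor $\gamma\in(0,1)$. Policies are deterministic. The action-value $Q^\pi$ is the unique bounded solution of
$$Q(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim p(\cdot|s,a)}Q(s',\pi(s')).$$
We write $V^\pi(s)=Q^\pi(s,\pi(s))$, and $V^\star$ for the optimal value.

A **feature set** is a compact set $F$ spanning $\mathbb R^d$. Its support function is $h(\theta)=\max_{x\in F}x^\top\theta$. Logarithms are natural unless a base is shown.

## 3 Problem Setting

We use the model of Johnson et al. (2024) with policy-free queries.

### 3.1 Policy Evaluation and Best-Policy Identification

A **frame** over $F$ consists of the states, the actions, a starting state $\bar s$ and a feature map $\phi$ with range $F$. The learner knows the frame.

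In **policy evaluation (PE)**, the MDP and the target policy $\pi$ are arbitrary subject to $Q^\pi=\phi^\top\theta$ for some $\theta$ and $|Q^\pi|\le1$. An output $\widehat Q$ is correct if $\sup_a|\widehat Q(\bar s,a)-Q^\pi(\bar s,a)|<1/2$.

In **best-policy identification (BPI)**, these two conditions hold for every policy. An output $\widehat\pi$ is correct if $V^\star(\bar s)-V^{\widehat\pi}(\bar s)<1/2$.

A learner, possibly randomized, is **sound** if it is correct with probability at least $2/3$ on every instance. We normalize by $|Q^\pi|\le1$ because this does not depend on coordinates. It is implied by the Euclidean normalization $\|\phi\|_2,\|\theta\|_2\le1$.

### 3.2 Multi-Batch Learning Model

In each of $K$ batches, the learner selects state-action pairs using the feedback from earlier batches. A query $(s,a)$ returns $r(s,a)$ and the whole distribution $p(\cdot|s,a)$. For PE it also returns the actions of $\pi$ at the successor states.

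For each $x\in F$ we fix a pair $z(x)$ with feature $x$, and "querying $x$" means querying $z(x)$. When $F$ is infinite, we assume that $z$ and all learners are measurable. All our examples are finite.

**Definition 3.1.** $n_K(F)$ is the least $n$ such that every frame over $F$ has a sound PE learner with $K$ batches and at most $n$ queries in total. For finite $F$, define $n_K^{\rm BPI}(F)$ in the same way, using BPI and finite frames.

**Definition 3.2.** A sequence $(\alpha_K)_{K\ge1}$ of non-negative reals is an **adaptivity profile** if there are feature sets $F_T$ of dimension $T^{o(1)}$ such that $n_K(F_T)=T^{\alpha_K+o(1)}$ as $T\to\infty$, for each $K$.

## 4 Main Results

**Theorem 4.1.** *Fix any $\gamma\in(0,1)$. A non-negative sequence is an adaptivity profile if and only if*
$$\alpha_{K+1}\le\alpha_K\quad\text{and}\quad\alpha_{jK}\le\alpha_K/j\qquad\text{for all integers }j,K\ge1.\tag{1}$$
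*The same holds for BPI, among finite feature sets whose convex hull contains $0$.*

The next two theorems give quantitative forms of the two directions.

### 4.1 A Speed-Up Law

**Theorem 4.2.** *Let $n=n_K(F)$, $j\ge1$ and $\delta\in(0,1)$. Every frame over $F$ has a learner with $jK$ batches and at most $K(d+j-1)(3n/\delta)^{1/j}$ queries that recovers $Q^\pi$ exactly with probability at least $1-\delta$. In particular,*
$$n_{jK}(F)\le K(d+j-1)\,\big(9\,n_K(F)\big)^{1/j}.\tag{2}$$
*If $F$ is finite and $0\in\operatorname{conv}F$, then (2) remains true with $n^{\rm BPI}$ on either side or on both.*

The proof is in Appendix B. Taking $j=1$ shows that, for such $F$, the costs of PE and BPI agree up to a factor $9Kd$.

### 4.2 There Is No Other Law

**Theorem 4.3.** *Fix $\gamma\in(0,1)$, $L\ge1$ and a non-negative sequence satisfying (1). There is a constant $C$ such that, for all large $T$, some finite symmetric feature set $F$ of dimension $d\le(\log T)^C$ satisfies*
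$$\tfrac13T^{\alpha_K}\le n_K(F)\le Cd^2T^{\alpha_K}\quad(1\le K\le L),\qquad n_{L+1}(F)\le Cd^2.$$

The proof is in Appendix C, where we also deduce Theorem 4.1.

### 4.3 Finite MDPs

**Theorem 4.4.**

*(a) If $|F|\le N$, then for all $K$ and $\gamma$, both $n_K(F)$ and $n_K^{\rm BPI}(F)$ are at most $(d+K-1)(3N)^{1/K}$.*

*(b) Let $d=2^q$ and $\gamma\ge1/\sqrt2$. There is a set $F$ of $N=2\prod_{i=1}^q(2^i+2)=d^{\Theta(\log d)}$ unit vectors such that, for all $K$, both quantities are at least*
$$\frac{(N/2)^{1/K}}{3(d+2)}.$$

The proof is in Appendix D. For PE, the exponent in (a) does not rely on exact feedback.

**Theorem 4.5.** *Suppose that a query returns only the reward, one sampled successor and the action of $\pi$ there. Let $|F|\le N$ and $\varepsilon,\delta\in(0,1)$. For every $K$, some $K$-batch learner estimates $Q^\pi$ uniformly within $\varepsilon$, with probability at least $1-\delta$, from*
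$$O\!\left(\frac{Kd^5\log(4Nd/\delta)}{\varepsilon^2(1-\gamma)^2}\,(2N/\delta)^{1/K}\right)\text{ samples.}$$

The proof is in Appendix E.

### 4.4 Discussion

**Plateaus and cliffs:** For each $D$, the staircase $\alpha_k=\lfloor D/k\rfloor$ satisfies (1). With $D=2K-1$ it is constant on $K\le k\le2K-1$, so these extra batches gain nothing. With $D=L=K$, Theorem 4.3 gives features for which $K$ batches need $\exp(d^{\Omega(1)})$ queries and $K+1$ batches need $O(d^2)$. The case $K=1$ shows that, for some features, the boundary of sample-efficiency does separate offline from adaptive learning.

**The choice of polynomial hardly matters:** If $d^c$ queries suffice in $K$ batches, then by (2), $O(Kd^{1+\eta})$ queries suffice in $\lceil c/\eta\rceil K$ batches, for any fixed $\eta>0$.

**The size of hard MDPs:** Fix $c\ge2$ and $\gamma\ge1/\sqrt2$, and let $d^c\le N\le d^{(\log_2d)/2}$. Consider feature sets of size at most $N$ and dimension at most $d$. With $d^c$ queries, the worst-case number of batches is
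$$\Theta(\log N/\log d).$$
The upper bound is Theorem 4.4(a). For the lower bound, take the largest set in (b) with at most $N$ elements. Its dimension is at most $d$ and its size exceeds $N/(2d+2)$.

Johnson et al. ask whether $O(\log\log d)$ batches can suffice. With policy-free queries, they suffice for all MDPs of size $N$ exactly when $N\le d^{O(\log\log d)}$.

**Normalization:** The hard instances of Theorem 4.4(b) satisfy the Euclidean normalization. Those of Theorem 4.3 satisfy it after the rewards and the accuracy are divided by $\sqrt d$.

### 4.5 Related Works

**Linear function approximation:** Exponential offline lower bounds are due to Wang et al. (2021) and Zanette (2021). Our hard MDPs follow Zanette's design, with the nested subspaces introduced by Johnson et al. (2024). Lattimore et al. (2020) combine optimal design with rollouts, which takes a number of policy-free batches growing with the horizon. Qiao and Wang (2023) study low adaptivity under the stronger linear MDP assumption. We know of no earlier work that compares different numbers of batches for an arbitrary fixed feature set in this model.

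**All-policy realizability:** Weisz et al. (2023) showed that these MDPs behave like linear MDPs after skipping the states where the action is irrelevant. Tkachuk et al. (2024) and Zheng (2026) use this for trajectory data. Our Lemma A.5, which transfers upper bounds to BPI, is an exact form of the same mechanism.

**Sampling and rounds:** Lemma B.1 uses the leave-one-out analysis of Clarkson's sampling method (Clarkson, 1995; Gärtner and Welzl, 2001). It discards settled points as in the active learner of Kane et al. (2017). Related sampling gives $N^{1/r}$ space in $O(dr)$ passes for streaming linear programs (Assadi et al., 2019). Round hierarchies are known in communication complexity (Nisan and Wigderson, 1993) and property testing (Canonne and Gur, 2017).

**Subspace packings:** The vectors and subspaces in Theorem 4.4(b) are the real stabilizer states and codes, from which Calderbank et al. (1999) built Grassmannian packings.

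## 5 Proof Sketch

Each query gives one linear equation for $\theta$, so the learner's uncertainty is a subspace $B$. Call a feature $x$ *exposed* by $B$ if $x^\top\theta>\gamma h(\theta)$ for some $\theta\in B$. Querying an exposed feature always shrinks $B$. Any other query admits an answer that leaves $B$ unchanged.

**The speed-up.** Given a measure on features, query $b$ samples from its exposed part. This divides the exposed mass by about $b/d$, so $j$ batches divide it by $(b/d)^j$. We apply this to the distribution of the queries that a given $K$-batch learner would make in its next batch.

We cannot afford to obtain the true answers to those queries. We instead simulate the learner on a fictitious MDP built from the subspaces found so far. If our uncertainty were still non-zero after $K$ such phases, the fictitious MDP would fool the learner, contradicting its soundness.

**The construction.** We first realize the staircase $\lfloor D/K\rfloor$. The features are tensor products of up to $D$ words from a code with $J$ words of length $m$. The environment can force the learner to guess $\lfloor D/K\rfloor$ words per batch.

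Conversely, about $J^t$ well-chosen queries divide $\dim B$ by nearly $m^{t+1}$, whatever the subspace $B$ is. The initial dimension is $m^D$, so $K(t+1)>D$ suffices. Finally, every sequence satisfying (1) is the upper envelope of multiples of staircases, and a direct sum realizes this envelope.

## 6 Conclusion

We have classified the trade-offs between batches and queries that linear features can produce under exact feedback. Doubling the number of batches always helps, and no smaller increase is guaranteed to help. The general speed-up is information-theoretic, since it uses the query distribution of a given learner. We do not know whether it can be made computationally efficient, or whether the full classification holds with sampled transitions.

## A Exposed Features

### A.1 Geometry

For a subspace $B\subseteq\mathbb R^d$, let
$$E(B)=\{x\in F:\ x^\top\theta>\gamma h(\theta)\text{ for some }\theta\in B\}.$$
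If $B'\subseteq B$, then $E(B')\subseteq E(B)$. If $B\ne\{0\}$, then $E(B)\neq\emptyset$: since $F$ spans $\mathbb R^d$, some $\theta\in B$ has $h(\theta)>0$, and a feature attaining $h(\theta)$ is exposed.

**Lemma A.1.** *A feature $x$ lies outside $E(B)$ if and only if $x-\gamma y\perp B$ for some $y\in\operatorname{conv}F$.*

**Proof.** Let $P$ be the orthogonal projection onto $B$. On $B$, the compact convex set $\gamma P(\operatorname{conv}F)$ has support function $\gamma h$. By separation, it contains $Px$ exactly when $x^\top\theta\le\gamma h(\theta)$ for all $\theta\in B$. ∎

For $x\notin E(B)$, Carathéodory's theorem gives a distribution $\kappa(\cdot|x,B)$ on at most $d+1$ features whose mean is such a $y$. Taking the lexicographically first tuple of points and weights makes $\kappa$ measurable.

For a PE instance, put
$$v(x)=x-\gamma\,\mathbb E_{s'\sim p(\cdot|z(x))}\phi(s',\pi(s')).$$
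Querying $x$ reveals $v(x)$ and the equation $v(x)^\top\theta=r(z(x))$ for the true parameter. The **null space** of a set $R$ of queried features is $\{v(x):x\in R\}^\perp$. If it is $\{0\}$, then $Q^\pi$ is determined. Lemma A.1 immediately gives the following.

**Lemma A.2.** *If $x\in E(B)$, then $v(x)\not\perp B$. In particular, the null space exposes no queried feature.*

### A.2 What Every Sound Learner Must Do

The **star frame** has states $\{\bar s\}\cup F$ and features $\phi(s,a)=a$. The actions at $\bar s$ are the elements of $F$, and a state $x\in F$ has the single action $x$. Fix any target policy on this frame.

Fix a learner for the star frame with $K$ batches and at most $n$ queries. Fix also a chain of subspaces $B_1\supseteq\dots\supseteq B_K$. For $x\notin E(B_K)$, let $i(x)$ be the least $i$ with $x\notin E(B_i)$. The **blank run** of the learner treats batch $k$ as follows.

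- If some query has its feature in $E(B_k)$, the run stops.
- Otherwise, each query with feature $x$ receives reward $0$ and transition $\kappa(\cdot|x,B_{i(x)})$. Here $i(x)\le k$.

Let $\nu_k(A)$ be the expected number of queries in batch $k$ of the blank run with feature in $A$, counting zero if the run stopped earlier. Then
$$\nu_k\text{ depends only on }B_1,\dots,B_{k-1},\qquad\sum_{k=1}^K\nu_k(F)\le n.\tag{3}$$
The query budget applies because all the answers agree with one zero-reward MDP, which is realizable.

**Lemma A.3.** *Suppose the learner is sound for PE, or is sound for BPI and $0\in\operatorname{conv}F$. Then every chain with $B_K\ne\{0\}$ satisfies $\sum_k\nu_k(E(B_k))\ge1/3$.*

**Proof.** Choose $\theta\in B_K$ with $\max_{x\in F}|x^\top\theta|=1$. Define two MDPs $M_+$ and $M_-$:

- An action $x\notin E(B_K)$ has reward $0$ and transition $\kappa(\cdot|x,B_{i(x)})$.
- An action $x\in E(B_K)$ has reward $\pm(1-\gamma)x^\top\theta$ and leads to the state $x$.

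Every policy has $Q(s,x)=\pm x^\top\theta$ in $M_\pm$. Indeed, successor states have a single action, so the Bellman equation does not depend on the policy. In the first case it holds because $\theta\in B_{i(x)}$, and in the second it holds by substitution. Thus both MDPs are valid instances.

No output is correct for both. For PE, their values at $\bar s$ differ by $2$ at some action. For BPI, the two suboptimalities of any action at $\bar s$ sum to $h(\theta)+h(-\theta)\ge1$.

Use the same random seed for the blank run and for the runs on $M_\pm$. Unless the blank run stops, the three runs coincide. If $\beta$ is the probability that it stops, the two success probabilities therefore sum to at most $(1-\beta)+2\beta$. Soundness gives $\beta\ge1/3$, and a union bound gives $\beta\le\sum_k\nu_k(E(B_k))$. ∎

**Corollary A.4.** *Suppose that a random chain has $B_K\neq\{0\}$ and satisfies $\mathbb P(x\in E(B_k)\mid B_1,\dots,B_{k-1})\le\lambda$ for all $x\in F$ and all $k$. Then $n_K(F)\ge1/(3\lambda)$. The same holds for BPI if $F$ is finite and $0\in\operatorname{conv}F$.*

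**Proof.** By Lemma A.3 and (3), $\frac13\le\mathbb E\sum_k\nu_k(E(B_k))\le\lambda\,\mathbb E\sum_k\nu_k(F)\le\lambda n$. ∎

### A.3 From Evaluation to Identification

A BPI learner can choose any policy $\pi$ and treat it as the target.

**Lemma A.5.** *In a finite BPI instance, queries whose null space for $\pi$ is $\{0\}$ determine an optimal policy.*

**Proof.** Let $\mathcal L$ be the $d$-dimensional space of functions $\phi^\top\theta$. Define the invertible operator
$$(\Delta^\pi f)(s,a)=f(s,a)-\gamma\,\mathbb E_{s'\sim p(\cdot|s,a)}f(s',\pi(s')).$$
The hypothesis says that restriction to the queried pairs is injective on $\Delta^\pi\mathcal L$. Since $\Delta^\pi Q^\pi=r$, the learner can compute $Q^\pi$.

Let $\pi'$ differ from $\pi$ at one state $s$, where $Q^\pi(s,\pi'(s))>Q^\pi(s,\pi(s))$. Write $p_s=p(s|\cdot)$. For every $f$,
$$\Delta^\pi f-\Delta^{\pi'}f=\gamma\big(f(s,\pi'(s))-f(s,\pi(s))\big)p_s.$$
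Hence $\Delta^{\pi'}(Q^{\pi'}-Q^\pi)=\Delta^\pi Q^\pi-\Delta^{\pi'}Q^\pi$ is a non-zero multiple of $p_s$, and so $p_s\in\Delta^{\pi'}\mathcal L$. The display now gives $\Delta^\pi\mathcal L\subseteq\Delta^{\pi'}\mathcal L$. Both spaces have dimension $d$, so they are equal.

The hypothesis therefore passes to $\pi'$. The learner can run policy iteration, one state at a time, without further queries. In a finite MDP this ends at an optimal policy. ∎

## B Proof of Theorem 4.2

Let $\nu$ be a finite measure on $F$, and let $B$ be the current null space. A **sampling batch** of size $b$ queries $b$ independent draws from $\nu$ conditioned on $E(B)$. It is empty if $\nu(E(B))=0$. Set $f_0\equiv1$ and
$$f_j(m)=\left(\frac{m+j-1}{j(b+1)}\right)^j\qquad(j\ge1).$$

**Lemma B.1.** *Let $\dim B=m$, and let $B^{(j)}$ be the null space after $j$ sampling batches. Then $\mathbb E\,\nu(E(B^{(j)}))\le f_j(m)\,\nu(E(B))$.*

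**Proof.** We use induction on $j$, the case $j=0$ being trivial. We may assume $\nu(E(B))>0$. Let $x_1,\dots,x_b$ be the first batch, and let $x_{b+1}$ be one more independent draw from the same distribution. The induction hypothesis gives
$$\mathbb E\,\nu(E(B^{(j)}))\le\nu(E(B))\ \mathbb E\Big[\mathbf 1\{x_{b+1}\in E(B^{(1)})\}\,f_{j-1}(\dim B^{(1)})\Big].$$

Let $u_i$ be the projection of $v(x_i)$ onto $B$, and let $\rho\le m$ be the rank of $u_1,\dots,u_{b+1}$. If $x_{b+1}\in E(B^{(1)})$, then Lemma A.2 shows that $u_{b+1}$ is outside the span of the other $u_i$. In that case $\dim B^{(1)}=m-\rho+1$.

At most $\rho$ of the $b+1$ vectors lie outside the span of the others. By exchangeability, the last expectation is at most
$$\mathbb E\Big[\frac{\rho}{b+1}\,f_{j-1}(m-\rho+1)\Big]\le f_j(m).$$
For $j=1$ this inequality is $\rho\le m$. For $j\ge2$ it is the AM–GM inequality for $\rho$ and $j-1$ copies of $(m-\rho+j-1)/(j-1)$, whose sum is $m+j-1$. ∎

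**The new learner.** Take a sound learner for the star frame with $K$ batches and $n$ queries. Set
$$b=\Big\lfloor\frac{d+j-1}{j}\,(3n/\delta)^{1/j}\Big\rfloor,\qquad\text{so that}\qquad f_j(d)\le\frac{\delta}{3n}.$$
On the true instance, in any frame over $F$, proceed in phases $k=1,\dots,K$:

1. From $B_1,\dots,B_{k-1}$, form the blank-run measure $\nu_k$. This needs no queries.
2. Perform $j$ sampling batches of size $b$ for $\nu_k$.
3. Let $B_k$ be the null space of all queries made so far.

This uses $jK$ batches and at most $K(d+j-1)(3n/\delta)^{1/j}$ queries.

**Correctness.** Apply Lemma B.1 conditionally on the earlier phases, and then use (3):
$$\mathbb E\sum_k\nu_k(E(B_k))\le\frac{\delta}{3n}\,\mathbb E\sum_k\nu_k(F)\le\frac\delta3.$$
Lemma A.3 holds for every chain, so it holds for each realization of ours. The sum on the left is therefore at least $1/3$ whenever $B_K\ne\{0\}$. Markov's inequality gives $\mathbb P(B_K\neq\{0\})\le\delta$, and $\delta=1/3$ yields (2).

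Lemma A.3 also allows the given learner to be a BPI learner. Lemma A.5 allows the new learner to solve BPI. ∎

## C Proofs of Theorems 4.3 and 4.1

### C.1 Preliminary Lemmas

**Lemma C.1.** *Let $J,m$ be positive integers with $J\ge3m$ and $m\ge6\gamma^{-2}\log J$, and put $\Lambda=12\log J$. There is a code $\Sigma\subseteq\{\pm1\}^m$ of size $J$ such that:*

*(i) $|\sigma^\top\sigma'|\le\gamma m$ for distinct $\sigma,\sigma'\in\Sigma$;*

*(ii) for every positive semidefinite $A$, at most $2m^2$ words $\sigma\in\Sigma$ have $\sigma^\top A\sigma>\Lambda\operatorname{tr}A$.*

**Proof.** Draw $J$ independent uniform words. By Hoeffding's inequality, some two draws violate the bound in (i) with probability at most $J^2e^{-\gamma^2m/2}\le1/3$. Otherwise the draws are also distinct.

For a unit vector $a$ and a standard Gaussian $g$,
$$\mathbb E\,e^{(a^\top\sigma)^2/4}=\mathbb E\,e^{g\,a^\top\sigma/\sqrt2}\le\mathbb E\,e^{g^2/4}=\sqrt2.$$
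By the spectral theorem and convexity, $\mathbb E\,e^{\sigma^\top A\sigma/4}\le\sqrt2$ whenever $A\succeq0$ has trace $1$. Hence $\mathbb P(\sigma^\top A\sigma>\Lambda-1)\le2J^{-3}$. The probability that at least $2m^2$ of the draws exceed this level is at most $(2J^{-2})^{2m^2}\le J^{-2m^2}$.

These matrices $A$ lie in the Frobenius unit ball, so they contain a $1/m$-net of size at most $(3m)^{m^2}$. Moving to the net changes $\sigma^\top A\sigma$ by at most $1$. Thus (ii) fails with probability at most $(3m)^{m^2}J^{-2m^2}\le1/3$. ∎

**Lemma C.2.** *Let $F$ be finite and let $B\ne\{0\}$ be the current null space. There is a matrix $G\succeq0$, depending only on $F$ and $B$, such that:*

*(i) $x^\top Gx\le1$ for all $x\in F$;*

*(ii) for any $\tau>0$, if the next batch contains every $x$ with $x^\top Gx>\tau$, then the new null space $B'$ has $\dim B'\le\tau\dim B$.*

**Proof.** The theorem of Kiefer and Wolfowitz (1960) gives a probability distribution $\mu$ on $F$ such that
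$$(x^\top\theta)^2\le\|\theta\|_\mu^2:=\dim B\cdot\sum_{y\in F}\mu(y)(y^\top\theta)^2\qquad(x\in F,\ \theta\in B).$$
This defines a Euclidean norm on $B$. Let $G=\sum_i\theta_i\theta_i^\top$ for a basis of $B$ orthonormal in this norm. Then $x^\top Gx=\max\{(x^\top\theta)^2:\theta\in B,\ \|\theta\|_\mu=1\}$, which gives (i).

For (ii), suppose $B'\ne\{0\}$ and take an orthonormal basis $(\theta_i')$ of $B'$. We have
$$\sum_y\mu(y)\sum_i(y^\top\theta'_i)^2=\frac{\dim B'}{\dim B}.$$
So some $\theta\in B'$ with $\|\theta\|_\mu=1$ has $h(\theta)\ge(\dim B'/\dim B)^{1/2}$. A feature $x$ attaining $h(\theta)$ is exposed by $B'$, and by Lemma A.2 it was not queried. Therefore $\dim B'/\dim B\le x^\top Gx\le\tau$. ∎

### C.2 The Feature Set

Set
$$J=\lceil T^{\alpha_1+1}\rceil,\quad\Lambda=12\log J,\quad m_0=\lfloor L(\gamma^{-2L}\Lambda)^{L+1}\rfloor+1,\quad d_0=m_0^{L!},\quad d=Ld_0.$$
For $1\le D\le L$, let $m_D=d_0^{1/D}$, which is an integer at least $m_0$. For large $T$, Lemma C.1 applies to $J$ and $m_D$. Its conclusions pass to subsets, so we obtain a code $\Sigma_D\subseteq\{\pm1\}^{m_D}$ of size $J_D=\lceil T^{\alpha_D}\rceil$ with properties (i) and (ii).

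Write $\mathbb R^d$ as the direct sum of the $L$ blocks $(\mathbb R^{m_D})^{\otimes D}$, each of dimension $d_0$. The features in block $D$ are
$$x=(\gamma m_D)^{-l}\ \sigma_1\otimes\dots\otimes\sigma_l\otimes e.\tag{4}$$
Here $0\le l\le D$, each $\sigma_i\in\Sigma_D$, and $e$ is a signed coordinate vector of $(\mathbb R^{m_D})^{\otimes(D-l)}$. We call $l$ the depth of $x$.

Let $F$ be the union of these features over all blocks. It is symmetric and contains all coordinate vectors, and $d$ is polynomial in $\log T$.

### C.3 Lower Bound

Fix $K\le L$ and work in block $K$, writing $m=m_K$. Draw $w_1,\dots,w_K$ independently and uniformly from $\Sigma_K$, and let
$$B_k=w_1\otimes\dots\otimes w_k\otimes(\mathbb R^m)^{\otimes(K-k)}.$$

**Claim.** If $x\in E(B_k)$, then $x$ lies in block $K$, has depth at least $k$, and has $\sigma_k=w_k$.

Take $\theta=w_1\otimes\dots\otimes w_k\otimes\theta'$. The depth-$k$ features with words $w_1,\dots,w_k$ give $h(\theta)\ge\gamma^{-k}\|\theta'\|_\infty$. There are three cases to exclude.

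- If $x$ lies in another block, then $x^\top\theta=0\le\gamma h(\theta)$.
- If $x$ has depth $l<k$, then $|x^\top\theta|\le\|x\|_1\|\theta\|_\infty=\gamma^{-l}\|\theta'\|_\infty\le\gamma h(\theta)$.
- If $x$ has depth at least $k$ and $\sigma_k\ne w_k$, replace $\sigma_k$ by $w_k$ to obtain $y\in F$. Lemma C.1(i) gives $|x^\top\theta|\le\gamma|y^\top\theta|\le\gamma h(\theta)$.

This proves the claim. Since $w_k$ is independent of $B_1,\dots,B_{k-1}$, Corollary A.4 applies with $\lambda=1/J_K$. Hence $n_K(F)\ge T^{\alpha_K}/3$.

### C.4 Upper Bound

Fix $K\le L+1$, and put
$$t_D=\lfloor D/K\rfloor,\qquad\tau_D=\gamma^{-2L}(\Lambda/m_D)^{t_D+1}.$$
In each batch, the learner takes $G$ from Lemma C.2. For every $D$, it queries all features $x$ of block $D$ with $x^\top Gx>\tau_D$.

**The null space vanishes.** We have $K(t_D+1)\ge D+1$ and $1\le\Lambda\le m_D$. Therefore
$$\tau_D^K\le\gamma^{-2L(L+1)}\Big(\frac\Lambda{m_D}\Big)^{D+1}\le\frac{(\gamma^{-2L}\Lambda)^{L+1}}{d_0\,m_D}<\frac1d.$$
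By Lemma C.2, the final null space has dimension at most $d(\max_D\tau_D)^K<1$. So $Q^\pi$ is determined.

**Few features are queried.** Fix $D$, $l$ and $e$ in (4), and write $m=m_D$. Let $A_0$ be the principal submatrix of $G$ on the coordinates of $(\mathbb R^m)^{\otimes l}\otimes e$. Coordinate vectors belong to $F$, so the diagonal entries of $G$ are at most $1$ and $\operatorname{tr}A_0\le m^l$.

Contract one word at a time by setting $A_i=(\sigma_i\otimes I)^\top A_{i-1}(\sigma_i\otimes I)$. Then $A_l$ is a scalar and $x^\top Gx=(\gamma m)^{-2l}A_l$.

Let $\bar A_{i-1}$ be the partial trace of $A_{i-1}$ over all tensor factors but the first. It is an $m\times m$ positive semidefinite matrix with the same trace as $A_{i-1}$, and
$$\operatorname{tr}A_i=\sigma_i^\top\bar A_{i-1}\sigma_i\le m\operatorname{tr}A_{i-1}.$$
Call step $i$ *ordinary* if $\operatorname{tr}A_i\le\Lambda\operatorname{tr}A_{i-1}$. By Lemma C.1(ii), given the earlier words, at most $2m^2$ choices of $\sigma_i$ are not ordinary.

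If $g$ steps are ordinary, then
$$x^\top Gx\le(\gamma m)^{-2l}\,m^l\,m^{l-g}\Lambda^g\le\gamma^{-2L}(\Lambda/m)^g.$$
So a queried feature has $g\le t_D$. Now choose $l$, $e$, the positions of the ordinary steps, and then the words in order. The number of queries per batch in block $D$ is at most
$$\sum_{l=0}^D2m^{D-l}\cdot2^l\cdot(2m^2)^l\,J_D^{t_D}\le2(D+1)4^Dd_0^2\,J_D^{t_D}.$$

If $D<K$, then $J_D^{t_D}=1$. This covers every block when $K=L+1$. If $D\ge K$, then (1) gives $\alpha_D\le\alpha_{t_DK}\le\alpha_K/t_D$, so $J_D^{t_D}\le2^LT^{\alpha_K}$. Summing over blocks and batches proves Theorem 4.3. ∎

### C.5 Proof of Theorem 4.1

Batches may be empty, so every profile is non-increasing. The second condition in (1) follows from (2), because $d=T^{o(1)}$.

Conversely, suppose (1) holds. For each $L$ and all sufficiently large $T$, Theorem 4.3 gives features with $d\le T^{1/L}$ and $|\log_Tn_K-\alpha_K|\le1/L$ for all $K\le L$. Letting $L$ tend to infinity slowly enough with $T$ gives the profile.

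These sets are finite and symmetric, so the BPI statement follows from the case $j=1$ of Theorem 4.2. ∎

## D Proof of Theorem 4.4

### D.1 Upper Bound

Perform $K$ sampling batches for the counting measure on $F$, with $b=\lfloor\frac{d+K-1}{K}(3N)^{1/K}\rfloor$. By Lemma B.1, the expected number of exposed features at the end is at most $Nf_K(d)\le1/3$. If there are none, the null space is $\{0\}$. Lemma A.5 covers BPI. ∎

### D.2 The Feature Set

Index the coordinates of $\mathbb R^d$ by $\mathbb F_2^q$. For $u=(a,b)\in\mathbb F_2^{2q}$, define $W_ue_c=(-1)^{b\cdot c}e_{c+a}$. These matrices are orthogonal, are traceless for $u\ne0$, and satisfy $W_uW_{u'}=\pm W_{u+u'}$. They commute or anticommute according as $[u,u']=a\cdot b'+a'\cdot b$ is $0$ or $1$.

Call $u$ *singular* if $a\cdot b=0$, in which case $W_u$ is a symmetric involution. A subspace $U$ is *totally singular* if all its elements are singular, and then $[\cdot,\cdot]$ vanishes on it. If $U$ has basis $u_1,\dots,u_t$, its joint eigenspaces are the ranges of the projections $\prod_i(I\pm W_{u_i})/2$. Taking traces shows that each has dimension $2^{q-t}$.

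We use one classical count (Brouwer et al., 1989, §9.4; see also Calderbank et al., 1999): *a totally singular subspace of dimension $t$ lies in exactly $\prod_{i=0}^{q-t-1}(2^i+1)$ totally singular subspaces of dimension $q$.*

Let $F$ consist of the unit joint eigenvectors of all $q$-dimensional totally singular subspaces. It is symmetric and spans $\mathbb R^d$.

Suppose that $x\in F$ comes from $U$, and let $u\notin U$. Since $U$ is its own orthogonal complement for $[\cdot,\cdot]$, some $W_{u'}$ with $u'\in U$ anticommutes with $W_u$. Conjugating by $W_{u'}$ gives
$$x^\top W_ux=0.\tag{5}$$
Thus $x$ determines $U=U(x)$, as the set of $u$ for which $x$ is an eigenvector of $W_u$.

Let $B$ be a joint eigenspace of a $t$-dimensional totally singular subspace. Each $q$-dimensional totally singular extension splits $B$ into $2^{q-t}$ lines, so
$$|F\cap B|=N_{q-t},\qquad N_m:=2^{m+1}\prod_{i=0}^{m-1}(2^i+1)=2\prod_{i=1}^m(2^i+2).$$

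**Lemma D.1.** *If $\gamma\ge1/\sqrt2$, every such $B$ satisfies $E(B)\subseteq B$.*

**Proof.** Let $x\in F$ and $\Pi=(I\pm W_u)/2$ with $u$ singular. If $u\in U(x)$, then $\Pi x\in\{0,x\}$.

Otherwise (5) gives $\|\Pi x\|_2^2=1/2$. Moreover, $\Pi x$ is a joint eigenvector for $u$ and for all $u'\in U(x)$ with $[u,u']=0$. These span a totally singular subspace of dimension $q$, so $\sqrt2\,\Pi x\in F$.

The projection onto $B$ is a product of such maps $\Pi$. It therefore sends any $x\in F\setminus B$ to $cy$, with $y\in F$ and $0\le c\le1/\sqrt2$. For $\theta\in B$ we get $x^\top\theta=c\,y^\top\theta\le\gamma h(\theta)$. ∎

### D.3 Lower Bound

Draw $w$ uniformly from $F$, and then a uniform ordered basis $u_1,\dots,u_q$ of $U(w)$. Let $\mathcal G_t$ record $u_1,\dots,u_t$ and the eigenvalues of $W_{u_1},\dots,W_{u_t}$ at $w$. Let $C_t\ni w$ be the corresponding joint eigenspace.

Every element of $F\cap C_t$ produces this record with the same probability, and no other feature produces it. So $w$ is uniform on $F\cap C_t$ given $\mathcal G_t$. For $t\le t'$ and $x\in F\cap C_t$, the tower property gives
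$$\frac1{N_{q-t}}=\mathbb P(w=x\mid\mathcal G_t)=\frac{\mathbb P(x\in C_{t'}\mid\mathcal G_t)}{N_{q-t'}}.\tag{6}$$
A feature outside $C_t$ never lies in $C_{t'}$.

Put $\xi=(N/2)^{1/K}$, and let $t_k$ be the least $t$ with $N_{q-t}\le N\xi^{-k}$. Then $t_0=0$ and $t_K=q$. Consecutive $N_m$ differ by a factor of at most $d+2$, so $N_{q-t_k}\ge N\xi^{-k}/(d+2)$.

Take $B_k=C_{t_k}$, so that $B_K$ is the line through $w$. By Lemma D.1 and (6), Corollary A.4 applies with $\lambda=(d+2)/\xi$. ∎

## E Proof of Theorem 4.5

We use the following consequence of Cramer's rule. Given a finite family of vectors, choose among its members a basis of its span with maximal volume. Then every member has coefficients in $[-1,1]$ in this basis.

After a change of coordinates, we may therefore assume that $F\subseteq[-1,1]^d$ and that $F$ contains the coordinate vectors. Then $\|\theta\|_\infty\le\|\theta\|_F:=\max_{x\in F}|x^\top\theta|$. Set
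$$\tau=\frac{1-\gamma}{2d},\qquad\eta=\frac{\varepsilon\tau}2,\qquad m=\Big\lceil\frac{2d^2}{\eta^2}\log\frac{4Nd}\delta\Big\rceil,\qquad b=\lfloor d(2N/\delta)^{1/K}\rfloor.$$

**Estimation.** When a feature $x$ is first selected, draw $m$ samples at $z(x)$ and form the empirical version $\widehat v(x)$ of $v(x)$. For the analysis, draw these samples in advance for every $x$. By Hoeffding's inequality, with probability at least $1-\delta/2$, we have $\|\widehat v(x)-v(x)\|_1\le\eta$ for all $x\in F$. Condition on samples with this property.

**Selection.** For a set $R$ of selected features, let $\|\theta\|_R=\max_{x\in R}|\widehat v(x)^\top\theta|$, which is zero if $R$ is empty. Define
$$\widehat E(R)=\{x\in F:\ x^\top\theta=\|\theta\|_F=1\text{ and }\|\theta\|_R\le\tau\text{ for some }\theta\}.$$
Membership is a linear program, and $\widehat E(R)$ shrinks as $R$ grows. Each batch selects $b$ independent uniform elements of $\widehat E(R)$, or nothing if this set is empty.

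If $\theta$ witnesses $x\in\widehat E(R)$, then
$$\widehat v(x)^\top\theta\ge1-\gamma-\eta>d\tau\ge d\|\theta\|_R.\tag{7}$$

Consider $b+1$ draws $x_i$, and take a maximal-volume basis of the family of vectors $\widehat v$ indexed by $R$ and by these draws. By (7), $x_i$ can belong to $\widehat E(R\cup\{x_l:l\ne i\})$ only if draw $i$ is in the basis. There are at most $d$ such indices. By exchangeability, each batch multiplies the expected size of $\widehat E$ by at most $d/(b+1)$.

After $K$ batches, $\widehat E(R)$ is therefore empty with probability at least $1-\delta/2$. In that case $\|\theta\|_R\ge\tau\|\theta\|_F$ for all $\theta$.

**Output.** Let $\widehat\theta$ minimize $\max_{x\in R}|\widehat v(x)^\top\theta-r(z(x))|$. The true parameter $\theta^\pi$ has $\|\theta^\pi\|_\infty\le1$, so its objective value is at most $\eta$. Hence $\|\widehat\theta-\theta^\pi\|_R\le2\eta$, and
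$$\sup_{s,a}|\phi(s,a)^\top\widehat\theta-Q^\pi(s,a)|=\|\widehat\theta-\theta^\pi\|_F\le2\eta/\tau=\varepsilon.$$
The learner uses at most $Kbm$ samples, which is the stated bound. ∎
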